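# Counting maximal positively identifiable extensions: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Jongh and Vargas Sandoval proved that a family of equinumerous finite languages has either finitely many or continuum many maximal extensions that are non-effectively finitely identifiable from positive data. We give a short proof that needs only the pigeonhole principle and works for every anti-chain of finite languages. Among the finite sets that can be added to the family, consider those that are not maximal under inclusion. If there are $k$ of them, there are at most $2^k$ maximal extensions. If there are infinitely many, there are continuum many. A brief additional argument covers families with infinite languages, and so proves the conjecture of de Jongh and Vargas Sandoval in full.

**Keywords:** formal learning theory, finite identification, positive data, tell-tale sets, maximal anti-chains

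## 1 Introduction

In Gold's theory of language learning [2], a learner receives the elements of an unknown language and has to recognize it within a given family. In *finite identification* the learner has a single guess. Mukouchi [4] and Lange and Zeugmann [3] characterized the families for which this is possible by means of finite tell-tale sets.

De Jongh and Vargas Sandoval [1] asked in how many ways a positively identifiable family can be enlarged to a maximal one, when the learner need not be effective. They conjectured that the number is always finite or that of the continuum. Their main result [1, Theorem 13] confirms this for families of $n$-element sets. Its proof treats pairs and then triples, distinguishing cases by the configurations missing from the family, and presents arbitrary $n$ as a generalization of these.

The closest later work is by Nieto-de la Rosa, Ramos-García, Vargas-Sandoval and de Jongh [5], who established the dichotomy for all anti-chains of finite sets. The result in that generality is theirs. We could consult only the abstract and opening of [5], so we cannot compare the two proofs step by step or exclude an overlap in method.

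In this note the classification of configurations is replaced by one question: are there infinitely many addable finite sets that lie properly inside another addable finite set? The two closing moves come from [1]. One shows that finitely many choices determine an extension, and the other makes infinitely many independent binary choices. The simplification lies in the criterion and in two short lemmas that produce the independent choices. We use no induction on the size of the languages, no Ramsey or sunflower theorem, no topology and no Zorn's lemma. No result of [1] or [5] is assumed.

After the preliminaries, Section 3 describes the maximal families. Section 4 proves the dichotomy for finite languages and recovers the classification of families of $n$-tuples in [1]. Section 5, which is not needed for these results, admits infinite languages. There we show that maximal extensions always exist, a question left open in [1], and prove the unrestricted conjecture. We know of no earlier proof of these last two statements.

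## 2 Preliminaries

A *language* is a subset of $\mathbb N$, and a *family* is a set of languages. We write $\subset$ for proper inclusion. Two sets are *comparable* if one is a subset of the other. An *anti-chain* is a family in which no two distinct members are comparable. The family of all $n$-element sets, or *$n$-tuples*, is denoted by $\mathcal L^n$.

A family is *non-effectively finitely identifiable from positive data* (*nepfi*) if some learner, not necessarily recursive, makes exactly one guess on each enumeration of each member, and that guess is correct. A *definite finite tell-tale set* (DFTT) for $L$ in $\mathcal L$ is a finite $D\subseteq L$ that is included in no other member of $\mathcal L$.

**Theorem 1** (non-effective form of the characterization in [3, 4]). *A family is nepfi iff each of its members has a DFTT.*

Indeed, a learner can wait until a DFTT has appeared. Conversely, the data on which a successful learner makes its guess form a DFTT.

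We use three immediate consequences.

- Every nepfi family is an anti-chain.
- In an anti-chain every finite member is its own DFTT. So anti-chains of finite languages are nepfi.
- A nepfi family is countable, because distinct members have distinct DFTTs. So there are at most $2^{\aleph_0}$ nepfi families.

A nepfi family is *maximal* if no nepfi family properly includes it. A *maximal extension* of $\mathcal L$ is a maximal nepfi family that includes $\mathcal L$. These are the objects counted in [1, Section 5], where effectiveness and indexability are set aside.

We allow arbitrary languages in an extension. Our constructions add only finite ones, so the results also hold if new languages are required to be recursive, or finite.

## 3 Recognizing maximal learnable families

In this section we show that maximality can be tested with finite sets alone.

**Definition 1.** A *candidate* for $\mathcal L$ is a finite set that is comparable with no member of $\mathcal L$. A candidate is *extendible* if it is a proper subset of another candidate. We write $\mathcal E(\mathcal L)$ for the set of extendible candidates.

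The candidates form a *convex* collection: if $A\subseteq X\subseteq B$ and $A,B$ are candidates, then so is $X$. This is because $X\subseteq L$ implies $A\subseteq L$, and $L\subseteq X$ implies $L\subseteq B$. It follows that $\mathcal E(\mathcal L)$ is convex too, and that every $A\in\mathcal E(\mathcal L)$ can be enlarged to a candidate by adding a single new number.

**Lemma 1.** *Let $\mathcal L$ be nepfi.*

1. *Let $\mathcal M\supseteq\mathcal L$ be nepfi, and let $X\in\mathcal M\setminus\mathcal L$ have the DFTT $D$ in $\mathcal M$. Then every finite $F$ with $D\subseteq F\subseteq X$ is a candidate for $\mathcal L$.*
2. *$\mathcal L$ is maximal iff it has no candidates.*

*Proof.* 1. For $L\in\mathcal L$ we have $D\not\subseteq L$ and $L\not\subseteq X$. Hence $F\not\subseteq L$ and $L\not\subseteq F$.

2. A proper nepfi extension yields a candidate by part 1. Conversely, let $C$ be a candidate. Then $\mathcal L\cup\{C\}$ is nepfi: $C$ is its own DFTT, and to the DFTT of each $L\in\mathcal L$ we add an element of $L\setminus C$. □

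## 4 Counting maximal extensions

The following two families, taken from [1, Example 3], show the role of $\mathcal E(\mathcal L)$.

**Example 1.** Let $\mathcal L$ consist of the pairs that avoid $0$. Its candidates are $\{0\}$ and the pairs $\{0,x\}$, and only $\{0\}$ is extendible. There are two maximal extensions, one with $\{0\}$ and one without it.

Now let $\mathcal L$ consist of the pairs that avoid both $0$ and $1$. For each $x\geq2$ we have candidates $\{0,x\}\subset\{0,1,x\}$. We can choose between them independently for each $x$, which leads to continuum many maximal extensions.

We show that every family behaves in one of these two ways.

### 4.1 Finitely many maximal extensions

**Proposition 1.** *If $\mathcal L$ is nepfi and $\mathcal E(\mathcal L)$ is finite, then $\mathcal L$ has at most $2^{|\mathcal E(\mathcal L)|}$ maximal extensions.*

*Proof.* By Lemma 1(1), an infinite new member of a nepfi extension would yield infinitely many extendible candidates. So all new members are finite, and hence are candidates for $\mathcal L$.

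Let $\mathcal M\neq\mathcal M'$ be maximal extensions, and take $X\in\mathcal M\setminus\mathcal M'$. As $\mathcal M'$ has no candidates, $X$ is comparable with some $Y\in\mathcal M'$. Then $Y\neq X$, and so $Y\notin\mathcal M$. Thus $X$ and $Y$ are both candidates for $\mathcal L$. The smaller one is extendible and belongs to just one of $\mathcal M,\mathcal M'$. Therefore a maximal extension is determined by its intersection with $\mathcal E(\mathcal L)$. □

### 4.2 Continuum many maximal extensions

The next two lemmas supply the independent choices.

**Lemma 2.** *Every infinite convex collection of finite sets includes an infinite anti-chain.*

*Proof.* If there are infinitely many minimal members, take those. Otherwise some minimal member $A$ lies below infinitely many members. Their union $U$ is infinite, and by convexity the sets $A\cup\{y\}$ with $y\in U\setminus A$ are members. They form an anti-chain. □

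**Lemma 3.** *If $\mathcal E(\mathcal L)$ is infinite, there are candidates $A_i\subset B_i$, for $i\in\mathbb N$, such that $A_i\not\subseteq B_j$ whenever $i\neq j$.*

*Proof.* By Lemma 2 there is an infinite anti-chain $\mathcal A\subseteq\mathcal E(\mathcal L)$. For each $A\in\mathcal A$ fix $x_A\notin A$ such that $A\cup\{x_A\}$ is a candidate. We select distinct $A_i\in\mathcal A$ and put $B_i=A_i\cup\{x_{A_i}\}$. For $i\neq j$ we have $A_i\not\subseteq A_j$, so $A_i\subseteq B_j$ is possible only if $x_{A_j}\in A_i$.

If infinitely many $A\in\mathcal A$ have the same $x_A$, select these. None of them contains that number, so we are done.

Otherwise, for each finite $K$, all but finitely many $A\in\mathcal A$ satisfy $x_A\notin K$ and $A\not\subseteq K$. Recursively let $A_j$ be such a set for $K=\bigcup_{i<j}B_i$. For $i<j$, the first condition gives $A_i\not\subseteq B_j$ and the second gives $A_j\not\subseteq B_i$. □

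We can now prove the dichotomy.

**Theorem 2.** *An anti-chain $\mathcal L$ of finite languages has finitely many maximal extensions if $\mathcal E(\mathcal L)$ is finite, and exactly $2^{\aleph_0}$ otherwise.*

*Proof.* The first part is Proposition 1. For the second, take the sets of Lemma 3, and for $S\subseteq\mathbb N$ put
$$\mathcal L_S=\mathcal L\cup\{A_i:i\in S\}\cup\{B_i:i\notin S\}.$$
This is an anti-chain, since an inclusion of the $i$-th new set in the $j$-th would give $A_i\subseteq B_j$.

Add to $\mathcal L_S$ all of its $\subseteq$-minimal candidates. The result $\mathcal M_S$ is an anti-chain of finite sets, so it is nepfi. It has no candidates, because every candidate for $\mathcal L_S$ includes a minimal one. By Lemma 1(2) it is maximal.

Since $A_i\subset B_i$, we have $A_i\in\mathcal M_S$ iff $i\in S$. So the $\mathcal M_S$ are $2^{\aleph_0}$ distinct maximal extensions, and by Section 2 there cannot be more. □

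Every subfamily of $\mathcal L^n$ is an anti-chain of finite languages, so the main theorem of [1] follows.

**Corollary 1** ([1, Theorem 13]). *For each $n\in\mathbb N$, the number of maximal extensions of a subfamily of $\mathcal L^n$ is finite or $2^{\aleph_0}$.*

### 4.3 Families of $n$-tuples

For $n$-tuples, the two neighbouring sizes decide which alternative holds.

**Corollary 2.** *Let $n\geq1$ and $\mathcal L\subseteq\mathcal L^n$. Then $\mathcal L$ has finitely many maximal extensions iff both of the following hold.*

1. *Only finitely many $(n-1)$-tuples are included in no member of $\mathcal L$.*
2. *Only finitely many $(n+1)$-tuples include no member of $\mathcal L$.*

*Proof.* The tuples in conditions 1 and 2 are exactly the candidates of sizes $n-1$ and $n+1$. Each candidate of size $n-1$ is extendible, since the $n$-tuples above it are candidates. Each candidate of size $n+1$ is the union of its $n$-element subsets, which are extendible candidates. So both conditions hold if $\mathcal E(\mathcal L)$ is finite.

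Conversely, assume both conditions. There is no candidate of size below $n-1$, since all $(n-1)$-tuples above it would be candidates. Let $K$ be the union of the candidates of size $n+1$, which is a finite set. An extendible candidate of size at least $n$ lies in a candidate $B$ of size at least $n+1$. All $(n+1)$-element subsets of $B$ are candidates, so $B\subseteq K$. Hence $\mathcal E(\mathcal L)$ is finite. Now apply Theorem 2. □

This recovers the classification in [1, Theorems 9, 11 and 12], which is phrased in terms of clusters. A *cluster* consists of all $n$-element subsets of a set with more than $n$ elements (as in [1, Definition 4], a single tuple does not count). Condition 2 says that only finitely many clusters are disjoint from $\mathcal L$, since the underlying set of such a cluster is a union of candidates of size $n+1$. The further condition in [1], that there be no candidate of size below $n-1$, follows from condition 1.

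**Example 2.** Remove from $\mathcal L^3$ all triples that include $\{0,1\}$, $\{0,2\}$ or $\{1,2\}$. Condition 1 holds, but $\{0,1,2,x\}$ is a candidate for every $x\geq3$. So there are continuum many maximal extensions. This shows that condition 2 has to be added to the hypotheses of [1, Propositions 9 and 10(2)].

## 5 Families with infinite languages

Infinite languages bring one new difficulty: adding infinitely many candidates may leave such a language without a DFTT. The following observation lets us avoid this by using small candidates.

**Lemma 4.** *Let $D$ be a DFTT for $L$ in $\mathcal L$, and let $C\supseteq D$ be a candidate. Then there is $y\in C\setminus L$ such that $D\cup\{y\}$ is a candidate.*

*Proof.* As $C\not\subseteq L$, we can take $y\in C\setminus L$. The set $D\cup\{y\}$ is not included in $L$ because of $y$, and not in any other member because of $D$. It includes no member, since $C$ includes none. □

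**Theorem 3.** *Every nepfi family $\mathcal L$ has a maximal extension, obtained by adding all of its minimal candidates.*

*Proof.* As before, the enlarged family is an anti-chain without candidates. We only need DFTTs for its infinite members. Let $L\in\mathcal L$ be infinite, with DFTT $D$ in $\mathcal L$, and take $x\in L\setminus D$. By Lemma 4, a candidate that includes $D\cup\{x\}$ also includes a candidate that omits $x$, so it is not minimal. Hence $D\cup\{x\}$ is a DFTT for $L$ in the enlarged family. □

Effectively identifiable families are nepfi, so the next theorem contains the conjecture of [1].

**Theorem 4.** *Any nepfi family $\mathcal L$ has finitely many maximal extensions if $\mathcal E(\mathcal L)$ is finite, and exactly $2^{\aleph_0}$ otherwise.*

*Proof.* By Proposition 1 we may assume that $\mathcal E(\mathcal L)$ is infinite. It suffices to find sets $A_i\subset B_i$ as in Lemma 3 with one more property:

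$(*)$ every infinite $L\in\mathcal L$ has a finite subset that is included in no $B_i$.

Indeed, adding that subset to a DFTT for $L$ in $\mathcal L$ gives a DFTT for $L$ in each anti-chain $\mathcal L_S$ from the proof of Theorem 2. So each $\mathcal L_S$ is nepfi. By Theorem 3 it has a maximal extension, and this extension contains $A_i$ iff $i\in S$.

Suppose that the sets given by Lemma 3 violate $(*)$. Then there is an infinite $L\in\mathcal L$ each of whose finite subsets lies in a candidate. Take a DFTT $D$ for $L$ and distinct numbers $v,u_0,u_1,\ldots$ in $L\setminus D$. For each $i$ choose a candidate $C_i\supseteq D\cup\{v,u_i\}$, and then $y_i\in C_i\setminus L$ as in Lemma 4. Replace the original sets by
$$A_i=D\cup\{u_i,y_i\},\qquad B_i=A_i\cup\{v\}.$$
These lie between $D\cup\{y_i\}$ and $C_i$, so they are candidates by convexity. We have $A_i\subset B_i$, and $u_i\in A_i\setminus B_j$ for $i\neq j$. Finally, every $B_i$ has exactly $|D|+3$ elements, so $(*)$ holds. □

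## Bibliography

[1] Dick de Jongh and Ana Lucia Vargas Sandoval. Finite identification with positive and with complete data. ILLC Prepublication PP-2018-10, University of Amsterdam, 2018. Results are numbered as in the preprint.

[2] E. Mark Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

[3] Steffen Lange and Thomas Zeugmann. Types of monotonic language learning and their characterization. In *Proceedings of the Fifth Annual Workshop on Computational Learning Theory*, pages 377–390. ACM, 1992.

[4] Yasuhito Mukouchi. Characterization of finite identification. In *Analogical and Inductive Inference*, pages 260–267. Springer, 1992.

[5] Francisco Santiago Nieto-de la Rosa, Ulises Ariet Ramos-García, Ana Lucía Vargas-Sandoval, and Dick de Jongh. Extending antichains in the poset $\langle[\omega]^{<\omega},\subseteq\rangle$. *Archive for Mathematical Logic*, 2025. Also ILLC Prepublication PP-2024-02.
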